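\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\Diff[1]{\mathop{}\!\mathrm{d}#1}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\jap}{\langle}{\rangle}

\title[A short proof of an uncertainty principle]
{A short proof of an uncertainty principle with error term in Gelfand-Shilov spaces}
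\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This note gives a short real-variable proof of the uncertainty principle with error term of Dicke and Seelmann
  [arXiv:2201.09781]. That result concerns Gelfand-Shilov functions with decay index $\nu$ and regularity index $\mu$, and sets
  that are thick at a scale growing at most like $\abs{x}^\delta$ and at most like a proper fraction of $\abs{x}$, where
  $\delta\nu+\mu<1$. Lagrange interpolation along rays bounds the function pointwise by two maximal functions, and the theorem
  follows by taking $L^2$-norms. In the same setting, the pointwise bound also applies to sets of polynomially decaying density.
\end{abstract}
\maketitle

\section{Introduction and results}

An uncertainty principle with error term bounds the norm of a function by its norm on a sensor set plus a small multiple of a
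stronger norm. Building on Miller's work \cite{Miller-10}, Martin \cite{Martin-21} used such inequalities to prove observability
for strongly continuous contraction semigroups $(\cT(t))_{t\geq0}$ on $L^2(\RR^d)$ with Gelfand-Shilov smoothing. This property
means that
\begin{equation}\label{eq:smoothing}
  \norm{\jap{x}^n\partial^\beta\cT(t)g}
  \leq
  \frac{C^{1+n+\abs{\beta}}}{t^{r_1+r_2(n+\abs{\beta})}}(n!)^\nu(\abs{\beta}!)^\mu\norm{g}
\end{equation}
whenever $g\in L^2(\RR^d)$, $t\in(0,t_0)$, $n\in\NN_0$, and $\beta\in\NN_0^d$, with fixed $C\geq1$, $t_0\in(0,1)$,
$\nu,\mu,r_1\geq0$, and $r_2>0$. Throughout, $\norm{\cdot}$ is the norm of $L^2(\RR^d)$, $\jap{x}=(1+\abs{x}^2)^{1/2}$, and
$B(x,r)$ is the open ball with center $x$ and radius $r$.

Dicke and Seelmann \cite[Theorem~1.1]{DickeS-22} removed several technical hypotheses from the subcritical case of Martin's
uncertainty principle \cite[Theorem~2.3]{Martin-21}. Our purpose is to give a simpler proof of their theorem, which we obtain in
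the following slightly stronger form.

\begin{theorem}\label{thm:main}
  Let $\nu\geq0$, $\mu\in[0,1)$, and $\delta\in[0,1]$ be such that $s=\delta\nu+\mu<1$. Let $f\in C^\infty(\RR^d)$, $D_1>0$, and
  $D_2\geq1$ obey
  \begin{equation}\label{eq:GS}
    \norm{\jap{x}^n\partial^\beta f}
    \leq
    D_1D_2^{n+\abs{\beta}}(n!)^\nu(\abs{\beta}!)^\mu,
    \quad n\in\NN_0,\ \beta\in\NN_0^d.
  \end{equation}
  Assume that $\rho\colon\RR^d\to(0,\infty)$ satisfies, for some $R,r_0\geq1$ and $\eta\in(0,1)$,
  \begin{equation}\label{eq:rho}
    \rho(x)\leq R\jap{x}^\delta\quad\text{for }x\in\RR^d,
    \qquad
    \rho(x)\leq\eta\abs{x}\quad\text{for }\abs{x}\geq r_0,
  \end{equation}
  and that the measurable set $\omega\subset\RR^d$ satisfies, for some $\gamma\in(0,1)$,
  \begin{equation}\label{eq:thick}
    \abs{B(x,\rho(x))\cap\omega}\geq\gamma\abs{B(x,\rho(x))}
    \quad\text{for }x\in\RR^d.
  \end{equation}
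  Then, with a constant $K\geq1$ that depends only on $\gamma,R,r_0,\eta,s$, and $d$,
  \begin{equation}\label{eq:main}
    \norm{f}^2
    \leq
    \euler^{K\bigl(1+\log\frac1\eps+D_2^{(1+\delta)/(1-s)}\bigr)}\norm{f}_{L^2(\omega)}^2+\eps D_1^2
    \quad\text{for all }\eps\in(0,1].
  \end{equation}
\end{theorem}

The statement in \cite{DickeS-22} has $D_2^{2/(1-s)}$ in place of $D_2^{(1+\delta)/(1-s)}$ and lets $K$ depend on $\nu$ as well.
It follows from Theorem~\ref{thm:main} because $D_2\geq1$ and $\delta\leq1$. The critical case $s=1$ of \cite{Martin-21} is
covered neither in \cite{DickeS-22} nor here.

The proofs in \cite{Martin-21,DickeS-22} are modeled on Kovrijkine's \cite{Kovrijkine-01}. They construct a covering by balls and
single out the good balls, on which the derivatives of all orders are controlled by the local norm of $f$. On these balls,
\cite{Martin-21} applies the Remez-type inequality for quasianalytic functions from \cite{NazarovSV-04}. In \cite{DickeS-22}, one
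proves that $f$ is analytic, selects a good point in each good ball, estimates the holomorphic extension by means of the asymptotics
of a power series, and applies a propagation of smallness estimate for holomorphic functions.

None of these steps occurs below. Since \eqref{eq:main} allows an additive error, there is no need to compare the derivatives of
$f$ with its local norm. We interpolate $f$ along the rays issuing from a point $x$, with one degree for all points and all rays.
This bounds $\abs{f(x)}$ by the maximal function of $\one_\omega f$ and the maximal function of a remainder. The remainder may be
large at individual points, but its $L^2$-norm is small by \eqref{eq:GS}. The only result we use beyond calculus and basic
integration theory is the Hardy-Littlewood maximal theorem, which takes the place of Besicovitch's covering theorem in
\cite{DickeS-22}.

Both ingredients of this argument have a history. Interpolation at well-spaced points of a measurable set goes back at least to
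Nadirashvili \cite{Nadirashvili-76}. Our Lemma~\ref{lem:interpolation} is a version with integral remainder of
\cite[Estimate~(4.1)]{NazarovSV-04}, the elementary first step towards the inequality used by Martin. Related supremum norm
estimates are applied on an interval in \cite[Section~3.2]{GreenLMO-24} and along one selected ray in \cite{KukavicaL-24}. For
band-limited functions, a short proof of Kovrijkine's inequality by Taylor approximation and a Remez inequality on the cells of a
grid is given in \cite[Section~A.5]{Marbach-26}. The passage from a pointwise bound by maximal functions to a norm inequality is
borrowed from the theory of Hardy inequalities \cite{Hajlasz-99,KinnunenM-97,EdmundsR-99}. Our contribution is to combine the two
in Lemma~\ref{lem:pointwise}, with explicit dependence on the order, and to observe that this suffices for
Theorem~\ref{thm:main}.

The same lemma handles sets of polynomially decaying density, that is,
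\begin{equation}\label{eq:decay}
  \abs{B(x,\rho(x))\cap\omega}\geq\frac{\gamma_0}{1+\abs{x}^a}\abs{B(x,\rho(x))}
  \quad\text{for }x\in\RR^d,
\end{equation}
with $\gamma_0\in(0,1)$ and $a>0$. For these, \cite[Theorem~2.5]{DickeS-22} gives an exponent that is quadratic in
$\log(1/\eps)$, which was the obstacle to deducing observability there, see \cite[Remark~2.6]{DickeS-22}.
Theorem~\ref{thm:decay} below has a linear one. Miller's telescoping argument, recalled in the appendix, therefore applies to both
kinds of sets.

\begin{corollary}\label{cor:observability}
  Let $\nu,\mu,\delta,s$, and $\rho$ be as in Theorem~\ref{thm:main}, and let $(\cT(t))_{t\geq0}$ be a strongly continuous
  contraction semigroup with \eqref{eq:smoothing}. Let $\omega\subset\RR^d$ be measurable. Assume either that \eqref{eq:thick}
  holds and $b=(1+\delta)/(1-s)$, or that \eqref{eq:decay} holds and $b>(1+\delta)/(1-s)$. Then there is $N\geq1$ such that
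  \[
    \norm{\cT(T)g}^2
    \leq
    N\exp\Bigl(\frac{N}{T^{br_2}}\Bigr)\int_0^T\norm{\cT(t)g}_{L^2(\omega)}^2\Diff{t}
    \quad\text{for all }g\in L^2(\RR^d),\ T>0.
  \]
\end{corollary}

The first case, with $2$ in place of $1+\delta$, is the estimate of \cite[Corollary~1.2]{DickeS-22}, see also
\cite[Theorem~2.11]{Martin-21}. For particular generators, such as Shubin operators and certain quadratic operators, much sparser
sensor sets are known to be admissible \cite{DickeSV-22,Martin-22,AlphonseS-22}. The corollary uses nothing about the semigroup
beyond contractivity and \eqref{eq:smoothing}.

\section{Proof of Theorem~\ref{thm:main}}

We write
\[
  MF(x)=\sup_{r>0}\frac{1}{\abs{B(x,r)}}\int_{B(x,r)}\abs{F(y)}\Diff{y}.
\]
The Hardy-Littlewood maximal theorem \cite[Chapter~I, Theorem~1]{Stein-70} provides $C_d\geq1$, depending only on $d$, with
\begin{equation}\label{eq:HL}
  \norm{MF}\leq C_d\norm{F}\quad\text{for all }F\in L^2(\RR^d).
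\end{equation}

Put $L=2Rr_0/(1-\eta)$ and $w(y)=L\jap{y}^\delta$. As in \cite{DickeS-22}, we deduce from \eqref{eq:rho} that
\begin{equation}\label{eq:weight}
  \rho(x)\leq w(y)\quad\text{whenever }\abs{y-x}\leq\rho(x).
\end{equation}
Indeed, $\rho(x)\leq2Rr_0$ if $\abs{x}<r_0$. Otherwise $\abs{y}\geq(1-\eta)\abs{x}$, and so $\jap{x}\leq\jap{y}/(1-\eta)$.

The interpolation remainder of order $m\in\NN$ will be controlled by the function
\[
  G_m=m\,w^m\sum_{\abs{\beta}=m}\frac{\abs{\partial^\beta f}}{\beta!}.
\]
For $\abs{\beta}=m$, H\"older's inequality and \eqref{eq:GS} give
\[
  \norm{\jap{x}^{\delta m}\partial^\beta f}
  \leq
  \norm{\jap{x}^m\partial^\beta f}^\delta\norm{\partial^\beta f}^{1-\delta}
  \leq
  D_1D_2^{(1+\delta)m}(m!)^s.
\]
Since $\sum_{\abs{\beta}=m}1/\beta!=d^m/m!$, $m\leq2^m$, and $m!\geq(m/3)^m$, it follows that
\begin{equation}\label{eq:G}
  \norm{G_m}\leq D_1\Bigl(\frac{D}{m^{1-s}}\Bigr)^m,
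  \quad\text{where }D=6dLD_2^{1+\delta}.
\end{equation}

It remains to bound $f$ in terms of $\one_\omega f$ and $G_m$. Lemma~\ref{lem:interpolation} is the estimate on a single ray, and
Lemma~\ref{lem:pointwise} is its average over all rays from a point. The theorem then follows from a choice of $m$.

\subsection{Interpolation on a segment}

\begin{lemma}\label{lem:interpolation}
  Let $m\in\NN$, $\theta\in(0,1)$, and $\varphi\in C^m([0,1])$. Then
  \begin{equation}\label{eq:interpolation}
    \abs{\varphi(0)}
    \leq
    \Bigl(\frac6\theta\Bigr)^m\abs{\varphi(t)}+\frac{1}{(m-1)!}\int_0^1\abs{\varphi^{(m)}(\tau)}\Diff{\tau}
  \end{equation}
  for all $t\in[0,1]$ outside a set of measure at most $\theta$.
\end{lemma}

\begin{proof}
  Multiplying by a unimodular constant, we may assume that $\varphi(0)$ is real. Passing to the real part then preserves the
  left-hand side and does not increase the right-hand side, so we may assume that $\varphi$ is real-valued.

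  Suppose that the set $E$ where \eqref{eq:interpolation} fails has measure greater than $\theta$, and put $h=\theta/m$. Since
  $\int_0^h\#\bigl(E\cap(z+h\ZZ)\bigr)\Diff{z}=\abs{E}>mh$, some progression $z+h\ZZ$ contains points $t_1<\dots<t_m$ of $E$. In
  particular, $\abs{t_i-t_j}\geq\abs{i-j}h$. Choose $k$ with $\abs{\varphi(t_k)}$ maximal, and let $P$ be the polynomial of degree
  less than $m$ that agrees with $\varphi$ at $t_1,\dots,t_m$. By Lagrange's formula,
  \begin{align*}
    \abs{P(0)}
    \leq
    \sum_{j=1}^m\abs{\varphi(t_j)}\prod_{i\neq j}\frac{t_i}{\abs{t_i-t_j}}
    &\leq
    \abs{\varphi(t_k)}\sum_{j=1}^m\frac{h^{1-m}}{(j-1)!\,(m-j)!}\\
    &=
    \abs{\varphi(t_k)}\frac{(2m/\theta)^{m-1}}{(m-1)!}
    \leq
    \Bigl(\frac6\theta\Bigr)^m\abs{\varphi(t_k)}.
  \end{align*}

  The function $u=\varphi-P$ vanishes at $t_1,\dots,t_m$, and $u(t)-u(0)\prod_{j=2}^m(1-t/t_j)$ vanishes at $0,t_2,\dots,t_m$. By
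  Rolle's theorem, their derivatives of order $m-1$ vanish at some points $\xi$ and $\zeta$ of $[0,1]$, respectively. As
  $u^{(m)}=\varphi^{(m)}$, we get
  \[
    \abs{u(0)}
    \leq
    \frac{\abs{u(0)}}{t_2\cdots t_m}
    =
    \frac{\abs{u^{(m-1)}(\zeta)-u^{(m-1)}(\xi)}}{(m-1)!}
    \leq
    \frac{1}{(m-1)!}\int_0^1\abs{\varphi^{(m)}(\tau)}\Diff{\tau}.
  \]
  Since $\varphi(0)=P(0)+u(0)$, inequality \eqref{eq:interpolation} holds at $t_k\in E$, a contradiction.
\end{proof}

\subsection{The pointwise estimate}

\begin{lemma}\label{lem:pointwise}
  Let $x\in\RR^d$, $B=B(x,\rho(x))$, and $\theta\in(0,1)$. If $\omega\subset\RR^d$ is measurable with
  $\abs{B\cap\omega}\geq2d\theta\abs{B}$, then for every $m\in\NN$,
  \[
    \theta\abs{f(x)}\leq\Bigl(\frac6\theta\Bigr)^mM(\one_\omega f)(x)+MG_m(x).
  \]
\end{lemma}

\begin{proof}
  Equip $[0,1]\times\mathbb{S}^{d-1}$ with the probability measure $\Diff{t}\Diff{\sigma}$, where $\Diff{\sigma}$ is the
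  normalized surface measure, and write $y_{t,\sigma}=x+t\rho(x)\sigma$. For measurable $F\geq0$ we have
  \begin{equation}\label{eq:polar}
    \frac{1}{d\abs{B}}\int_BF(y)\Diff{y}
    \leq
    \iint F(y_{t,\sigma})\Diff{t}\Diff{\sigma}
    \leq
    MF(x).
  \end{equation}
  Indeed, by polar coordinates, the middle term is the integral of $F$ against the probability density
  $(d\abs{B})^{-1}(\rho(x)/\abs{y-x})^{d-1}$ on $B$. This gives the first inequality. The superlevel sets of the density are
  balls centered at $x$. By the layer cake formula, the middle term is thus a weighted mean of averages of $F$ over such balls,
  which gives the second.

  For fixed $\sigma$, the function $\varphi(t)=f(y_{t,\sigma})$ satisfies, by \eqref{eq:weight},
  \[
    \frac{\abs{\varphi^{(m)}(t)}}{(m-1)!}
    =
    m\rho(x)^m\abs[\bigg]{\sum_{\abs{\beta}=m}\frac{\sigma^\beta}{\beta!}\partial^\beta f(y_{t,\sigma})}
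    \leq
    G_m(y_{t,\sigma}).
  \]
  Hence, by Lemma~\ref{lem:interpolation} and Fubini's theorem,
  \begin{equation}\label{eq:ray}
    \abs{f(x)}\leq\Bigl(\frac6\theta\Bigr)^m\abs{f(y_{t,\sigma})}+\int_0^1G_m(y_{\tau,\sigma})\Diff{\tau}
  \end{equation}
  for all $(t,\sigma)$ outside a relatively open set of measure at most $\theta$. By \eqref{eq:polar} with $F=\one_\omega$, the
  pairs with $y_{t,\sigma}\in\omega$ form a set of measure at least $2\theta$. So there is a set of measure at least $\theta$ on
  which both \eqref{eq:ray} and $y_{t,\sigma}\in\omega$ hold. Integrate \eqref{eq:ray} over this set, and apply the second
  inequality in \eqref{eq:polar} to $\one_\omega\abs{f}$ and to $G_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By \eqref{eq:thick}, Lemma~\ref{lem:pointwise} applies at every $x\in\RR^d$ with $\theta=\gamma/(2d)$. Taking $L^2$-norms and
  using \eqref{eq:HL} and \eqref{eq:G}, we obtain for every $m\in\NN$ that
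  \begin{equation}\label{eq:all-m}
    \norm{f}
    \leq
    \frac{C_d}{\theta}\biggl(\Bigl(\frac6\theta\Bigr)^m\norm{f}_{L^2(\omega)}+D_1\Bigl(\frac{D}{m^{1-s}}\Bigr)^m\biggr).
  \end{equation}
  Choose
  \[
    m=\Bigl\lceil(\euler D)^{1/(1-s)}+\log\frac{2C_d}{\theta\eps}\Bigr\rceil.
  \]
  Then $D/m^{1-s}\leq1/\euler$ and $C_d/\theta\leq\eps\euler^m/2$. As $\eps\leq1$, this gives
  $2\norm{f}\leq(6\euler/\theta)^m\norm{f}_{L^2(\omega)}+\eps D_1$, and therefore
  \[
    \norm{f}^2\leq\Bigl(\frac{6\euler}{\theta}\Bigr)^{2m}\norm{f}_{L^2(\omega)}^2+\eps D_1^2.
  \]
  Inserting the values of $m$ and $D$ yields \eqref{eq:main} with
  \[
    K=2\Bigl(1+\log\frac{2C_d}{\theta}+(6\euler dL)^{1/(1-s)}\Bigr)\log\frac{6\euler}{\theta}.
    \qedhere
  \]
\end{proof}

This proof only used that the remainder in \eqref{eq:all-m} eventually decays like $\euler^{-m}$. Its faster decay can compensate
for a decaying density. For this by-product we add the truncation to a ball used in \cite{DickeS-22,DickeSV-22}.

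\begin{theorem}\label{thm:decay}
  Assume the hypotheses of Theorem~\ref{thm:main} with \eqref{eq:decay} in place of \eqref{eq:thick}, and let
  $b>(1+\delta)/(1-s)$. Then
  \[
    \norm{f}^2
    \leq
    \euler^{K\left(1+\log\frac1\eps+D_2^b\right)}\norm{f}_{L^2(\omega)}^2+\eps D_1^2
    \quad\text{for all }\eps\in(0,1],
  \]
  where $K\geq1$ depends only on $\gamma_0,a,b,R,r_0,\eta,\nu,\delta,s$, and $d$.
\end{theorem}

\begin{proof}
  All constants below depend only on the listed parameters. Fix $b'$ with $(1+\delta)/(1-s)<b'<b$, and define $c\in(0,1/2)$ by
  $2c=1-s-(1+\delta)/b'$. Let $m\geq D_2^{b'}$ be an integer, so that $D_2\leq m$ and $D/m^{1-s}\leq6dLm^{-2c}$. With
  $r=m^{\nu+2}$, hypothesis \eqref{eq:GS} gives
  \[
    \norm{f}_{L^2(\RR^d\setminus B(0,r))}\leq r^{-m}D_1D_2^m(m!)^\nu\leq D_1m^{-m}.
  \]
  At every $x\in B(0,r)$, Lemma~\ref{lem:pointwise} applies with $\theta=\gamma_0/(4dr^a)$. Thus the right-hand side of
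  \eqref{eq:all-m} bounds $\norm{f}_{L^2(B(0,r))}$, and
  \[
    \norm{f}
    \leq
    \frac{C_d}{\theta}\Bigl(\frac6\theta\Bigr)^m\norm{f}_{L^2(\omega)}
    +D_1\Bigl(\frac{C_d}{\theta}(6dL)^mm^{-2cm}+m^{-m}\Bigr).
  \]
  Here $1/\theta$ is a constant multiple of $m^{a(\nu+2)}$. Hence there are constants $\ell,m_0\geq2$ such that
  \[
    \norm{f}^2\leq m^{\ell m}\norm{f}_{L^2(\omega)}^2+m^{-cm}D_1^2
    \quad\text{for all integers }m\geq m_0+D_2^{b'}.
  \]
  Take the least such $m$ with $m^{-cm}\leq\eps$. By minimality, either $m<m_0+D_2^{b'}+1$ or
  $c(m-1)\log(m-1)<\log(1/\eps)$. Since $b'<b$, in both cases $m\log m$ is at most a constant multiple of
  $D_2^b+\log(1/\eps)$.
\end{proof}

\begin{remark}
  Neither Theorem~\ref{thm:main} nor \cite[Theorem~1.1]{DickeS-22} specifies how $K$ depends on $\gamma$. As $\gamma\to0$, the
  constant in our proof of Theorem~\ref{thm:main} is of order $(\log(1/\gamma))^2$, whereas the proof in \cite{DickeS-22} gives
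  the better order $\log(1/\gamma)$.
\end{remark}

\appendix

\section{Observability}

For completeness, we include the argument of \cite[Lemma~2.1]{Miller-10} and \cite[Theorem~2.11]{Martin-21} that leads from an
uncertainty principle with error term to observability. It plays no role in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:observability}]
  Put $p=br_2$, and let $\tau\in(0,t_0)$ and $g\neq0$. For $t\in(\tau/2,\tau)$, the function $\cT(t)g$ is smooth and satisfies
  \eqref{eq:GS} with $D_1=C(2/\tau)^{r_1}\norm{g}$ and $D_2=C(2/\tau)^{r_2}$. We apply Theorem~\ref{thm:main} or
  Theorem~\ref{thm:decay}, use $\norm{\cT(\tau)g}\leq\norm{\cT(t)g}$, and average over $t$. This gives
  \[
    \norm{\cT(\tau)g}^2
    \leq
    \euler^{A/\tau^p}\Bigl(\eps^{-K}\int_0^\tau\norm{\cT(t)g}_{L^2(\omega)}^2\Diff{t}+\eps\norm{g}^2\Bigr),
    \quad\eps\in(0,1],
  \]
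  where $A>0$ depends only on $K,C,r_1,r_2$, and $b$. Take $\eps=\euler^{-2A/\tau^p}$, set
  $\psi(\tau)=\euler^{-(2K+1)A/\tau^p}$, and define $q\in(0,1)$ by $q^p=(2K+1)/(2K+2)$. Then, for all $g\in L^2(\RR^d)$,
  \[
    \psi(\tau)\norm{\cT(\tau)g}^2-\psi(q\tau)\norm{g}^2\leq\int_0^\tau\norm{\cT(t)g}_{L^2(\omega)}^2\Diff{t}.
  \]
  For $T\leq t_0$, use this with $\tau=(1-q)q^kT$ and with $\cT(q^{k+1}T)g$ in place of $g$, and sum over $k\in\NN_0$. The
  left-hand sides telescope. Since the semigroup is bounded and $\psi(\tau)\to0$ as $\tau\to0$, we arrive at
  \[
    \psi\bigl((1-q)T\bigr)\norm{\cT(T)g}^2\leq\int_0^T\norm{\cT(t)g}_{L^2(\omega)}^2\Diff{t}.
  \]
  This is the claim for $T\leq t_0$. For $T>t_0$ it follows from the case $T=t_0$ by contractivity, after enlarging $N$.
\end{proof}

\end{document}
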